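\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Tight Bounds for Truthful $k$-Obnoxious-Facility Location Games with Private Optional Preferences and Minimum Distance Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Truthful $k$-Obnoxious-Facility Location Games}
\institute{}
\maketitle

\begin{abstract}
We consider the location of $k\ge2$ obnoxious facilities that must be pairwise at least $d$ apart. Each agent is affected by a subset of the facilities, and her utility is her total distance to them. Both her location and her subset are private.
Our main result is that, in the worst case over metric spaces, the best approximation ratio for the social utility of a randomized mechanism that is strategyproof in expectation is $\Theta(\log k/\log\log k)$. The upper bound holds for every compact set of admissible sites and every feasible $d$. The lower bound holds in a finite subset of a high-dimensional Euclidean space, with every point admissible.
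We also study deterministic mechanisms on $[0,1]$. When every point is admissible, we obtain ratio $7$ for all $k$ and all feasible $d$, and show that this is best possible for $k=3$ and $d=\frac12$. When the admissible sites can be restricted, the best deterministic ratio can be arbitrarily large, already for three facilities.

\keywords{Facility location game \and Mechanism design \and Strategyproof \and Private optional preferences \and Minimum distance constraint.}
\end{abstract}

\section{Introduction}
In an obnoxious facility location game, a planner must site facilities that nobody wants nearby, using information that only the residents have. Following Procaccia and Tennenholtz~\cite{PT}, one looks for mechanisms without payments under which no resident gains by lying. Such a mechanism is judged by its approximation ratio, which compares the optimal social utility with the social utility it achieves.

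Han, Liu and Fang~\cite{HLF} combined two features of such problems. Agents have \emph{optional preferences}, meaning that each is affected by only some of the facilities, and the facilities must obey a \emph{minimum distance constraint}. They treated two facilities on an interval with public preferences, and proposed private preferences as a direction for further work.

In this paper, both locations and preferences are private, and the number of facilities and the metric space are arbitrary. To see the difficulty, imagine a region that must host many hazardous plants, kept apart for safety. Only a few plants fit in the remotest area, more fit in a less remote one, and so on. The planner would like to send the most widely disliked plants farthest away, and has to ask which ones these are. But a resident of one of the outlying areas may prefer to hide her objection to a plant, or to invent an objection to another. Without the distance constraint, each plant could be handled separately. With it, the plants compete for space. We determine how much social utility this competition costs a truthful planner.

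\subsection{Our Results}
In Section 3, we study the special setting in which agents and facilities may be anywhere in $[0,1]$. We give a deterministic strategyproof mechanism (Mechanism 1) with ratio at most $7$ for every $k$ and every feasible $d$, and a matching lower bound for $k=3$, $d=\frac12$. For $k=2$ the mechanism has the optimal ratio $3$.

In Section 4, we study the general setting of a metric space with a compact set of admissible sites. Deterministic mechanisms have no guarantee depending only on $k$, already for $k=3$. Our main result concerns randomized mechanisms.
\begin{itemize}
\item Mechanism 2 is strategyproof in expectation and has ratio $O(\log k/\log\log k)$.
\item For every large $k$ there is a finite metric space, with all points admissible, in which every mechanism that is strategyproof in expectation has ratio $\Omega(\log k/\log\log k)$.
\end{itemize}
The growth with $k$ requires both features of the model: if $d=0$, or if preferences are public, a constant randomized ratio is attainable (Remark~\ref{rem:const}). Table~\ref{tab} collects the upper bounds (UB) and lower bounds (LB).

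\begin{table}
\caption{Bounds with private locations and private preferences.}\label{tab}
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Setting} & \textbf{Mechanisms} & \textbf{Bounds}\\
\hline
Special & Deterministic & UB: $7$ (Theorem~\ref{thm:seven})\\
 & & LB: $7$ for $k=3$, $d=1/2$ (Theorem~\ref{thm:sevenLB})\\
\hline
General & Deterministic & LB: $1/d$ for $k=3$ and sites $\{0,d,1\}$ (Theorem~\ref{thm:det})\\
\cline{2-3}
 & Randomized & UB: $O(\log k/\log\log k)$ (Theorem~\ref{thm:UB})\\
 & & LB: $\Omega(\log k/\log\log k)$ in the worst case (Theorem~\ref{thm:LB})\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}
Cheng et al.~\cite{CYZ} introduced obnoxious facility games and showed that a majority vote between the ends of an interval has ratio $3$ for one facility. Feigenbaum and Sethuraman~\cite{FS} proved that no deterministic strategyproof mechanism does better. Mechanism 1 runs several votes of this kind in parallel.

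\textbf{Facility Location Games with Optional Preferences.}
These preferences were introduced for desirable facilities by Serafino and Ventre~\cite{SV}. Li et al.~\cite{LPS} considered $k$ obnoxious facilities with private preferences, but with public locations, no separation, and utility given by the nearest disliked facility. Kanellopoulos and Voudouris~\cite{KV} obtained a tight deterministic ratio of $3$ for two obnoxious facilities at candidate locations on a line, with public preferences. Deligkas et al.~\cite{DFV} used approval counts to decide which desirable facilities to build. Mechanism 2 also relies on the truthfulness of approval voting under dichotomous preferences, which goes back to Brams and Fishburn~\cite{BF}.

\textbf{Facility Location Games with Distance Constraints.}
Xu et al.~\cite{XLLD} studied a minimum distance between two facilities on an interval. For two obnoxious facilities with public optional preferences, Han et al.~\cite{HLF} proved deterministic and randomized upper bounds of $8$ and $2$, and lower bounds of $2$ and $14/13$. The ratio-$3$ mechanism of~\cite{KV} uses only the two extreme locations, so it also applies to that model.

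\textbf{Strategyproof Lotteries.}
Gibbard~\cite{G77} showed that strategyproof ordinal lotteries are mixtures of rules that consult one agent and rules that choose between two outcomes. Cardinal rules were studied by Hylland~\cite{Hyl}, Barber\`a et al.~\cite{BBS}, and Filos-Ratsikas and Miltersen~\cite{FM}. Our lower bound is guided by Gibbard's decomposition, and by the result of~\cite{BBS} that sufficiently smooth strategyproof rules are mixtures of one-agent rules. We cannot assume ordinality, unanimity or smoothness, so we prove the estimate we need directly (Lemma~\ref{lem:skew}).

The works closest to ours are~\cite{HLF} and~\cite{KV}. Both concern two facilities on a line with public preferences, where all ratios are constant.

\section{Preliminaries}
Let $(M,\rho)$ be a metric space and $A\subseteq M$ a compact set of \emph{admissible sites}. There are $k\ge2$ facilities $F_1,\dots,F_k$ and a minimum distance $d\ge0$. A facility location profile $\mathbf y\in A^k$ is \emph{feasible} if $\rho(y_j,y_l)\ge d$ for all $j\ne l$. These data are public, and we assume that a feasible profile exists.

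Each agent $i\in N=[n]$ has a private \emph{type} $(x_i,S_i)$. Here $x_i\in M$ is her location, and the nonempty set $S_i\subseteq[k]$ lists the facilities that affect her. Her utility is
\[u_i(\mathbf y)=\sum_{j\in S_i}\rho(x_i,y_j).\]
An \emph{instance} $\mathbf c$ is a profile of types. A deterministic mechanism $f$ maps each instance to a feasible profile. A randomized mechanism maps it to a distribution over feasible profiles, and utilities are then taken in expectation. A mechanism is \emph{strategyproof} if no agent can raise her utility by reporting another type, whatever the others report.

Let $SU(f|\mathbf c)$ be the sum of the agents' utilities under $f$, and $OPT(\mathbf c)$ the largest such sum over feasible profiles. The \emph{approximation ratio} of $f$ is the least $\gamma$ such that $OPT(\mathbf c)\le\gamma\, SU(f|\mathbf c)$ for all instances, with any number of agents. We will often use the following standard fact.

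\begin{lemma}\label{lem:same}
Let $f$ be strategyproof and fix the reports outside a set $C\subseteq N$. If all agents in $C$ have the same type, then no joint report of $C$ gives them more utility than the truthful one.
\end{lemma}
\begin{proof}
Start from any joint report and replace its entries by the true type one at a time. No step lowers the common utility. \qed
\end{proof}

\section{Special setting}
In this section $M=A=[0,1]$, so feasibility means $d\le\frac1{k-1}$.

\subsection{Deterministic mechanism}
Let $s_j=\frac{j-1}{k-1}$ for $j\in[k]$. We partition $[k]$ into \emph{blocks}. If $k=2h$, the blocks are $\{j,j+h\}$ for $1\le j\le h$. If $k=2h+1$, they are $\{1,h+1,k\}$ and $\{j,j+h\}$ for $2\le j\le h$. Two sites with indices in the same block are at least $\frac12$ apart.

\medskip\noindent\textbf{Mechanism 1.} Each block $I$ has two options. The first places $F_j$ at $s_j$ for all $j\in I$. The second places each $F_j$ at the site of the cyclically next index of $I$. Every agent with $S_i\cap I\neq\emptyset$ votes for the option that gives her more utility from the facilities of $I$, and the majority decides. All ties favor the first option.

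\begin{theorem}\label{thm:seven}
Mechanism 1 is strategyproof. Its approximation ratio is at most $7$, and at most $3$ when $k=2$.
\end{theorem}
\begin{proof}
Utilities add over blocks. In each block, a truthful agent either votes for an option she weakly prefers or is indifferent. Hence no misreport helps her in any block.

Fix a block $I$. For a voter $i$, let $u_i^I$ and $o_i^I$ be her utilities from $I$ under the mechanism and under an optimal profile. We claim that
\[o_i^I+1\le7u_i^I\ \text{ if her option wins},\qquad o_i^I-1\le7u_i^I\ \text{ otherwise}.\]

Case 1. $|S_i\cap I|\ge2$. If the intersection has size two, then $u_i^I\ge\frac12$ and $o_i^I\le2$. If it has size three, then $u_i^I\ge1$ and $o_i^I\le3$. Both inequalities follow.

Case 2. $|S_i\cap I|=1$. The second inequality holds because $o_i^I\le1$. If her option wins, then $u_i^I=\max\{|x_i-s|,|x_i-s'|\}$ for two sites with $s'-s\ge\frac12$, so $u_i^I\ge\frac14$. Every point of $[0,1]$ is within $\frac12$ of $[s,s']$. Thus $o_i^I+1\le u_i^I+\frac32\le7u_i^I$.

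At least half of the voters win, so summing over voters and blocks gives ratio $7$. When $k=2$, the claim holds with $3$ in place of $7$: in Case 1 we have $u_i^I=1$, and a winner in Case 2 has $u_i^I\ge\max\{o_i^I,\frac12\}$. \qed
\end{proof}

For $k=2$ the ratio $3$ is optimal, by the one-facility lower bound of~\cite{FS} applied to instances with all $S_i=\{1\}$.

\subsection{Lower bound}
\begin{lemma}\label{lem:two}
Let $M=[0,1]$ and $k=3$, and suppose that the feasible profiles are the six orderings of $\{0,d,1\}$, where $0<d\le\frac12$. Let $f$ be deterministic and strategyproof with ratio less than $n-1$. Then, over all $n$-agent instances, $f$ uses at most two sites for each facility.
\end{lemma}
\begin{proof}
Fix $j$. As $x$ crosses $[0,1]$, the type $(x,\{j\})$ ranks the sites of $F_j$, from best to worst, as $(1,d,0)$, $(1,0,d)$, $(0,1,d)$ and $(0,d,1)$. All three sites are always occupied, so the type $(x,[3]\setminus\{j\})$ has the reverse ranking. Hence all six strict rankings occur. Choose one type for each, including the types $(0,\{j\})$ and $(1,\{j\})$.

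On these types, the site of $F_j$ is a strategyproof social choice function. If $f$ uses all three sites for $F_j$, this function is onto by Lemma~\ref{lem:same}. The Gibbard--Satterthwaite theorem~\cite{G73,Sat} says that an onto strategyproof function on all strict rankings of three alternatives always selects the favorite of one fixed agent. Give that agent type $(0,\{j\})$ and all others type $(1,\{j\})$. Then $SU=1$ and $OPT\ge n-1$, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:sevenLB}
For $k=3$ and $d=\frac12$, every deterministic strategyproof mechanism has approximation ratio at least $7$.
\end{theorem}
\begin{proof}
Suppose the ratio is less than $7$, and let $n=8$. By Lemma~\ref{lem:two}, each facility uses at most two of the sites $0,\frac12,1$. It uses exactly two, since a facility that never moves yields an instance with social utility $0$. Likewise, each site is used by at least two facilities, since otherwise its only user never moves. The bipartite graph joining facilities to the sites they use is therefore a $6$-cycle. After renaming the facilities, the only outcomes are
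\[\mathbf y=(0,\tfrac12,1)\quad\text{and}\quad\mathbf y'=(\tfrac12,1,0).\]

Consider the instances in which agents $1$--$4$ strictly prefer $\mathbf y$ and agents $5$--$8$ strictly prefer $\mathbf y'$. Changing one type at a time, strategyproofness shows that they all have the same outcome. If it is $\mathbf y$, give the two groups the types $(\frac14+\epsilon,\{1\})$ and $(0,\{1\})$. If it is $\mathbf y'$, give them the types $(1,\{2\})$ and $(\frac34-\epsilon,\{2\})$. In both cases $SU=1+4\epsilon$ and $OPT\ge7-4\epsilon$. This is a contradiction for small $\epsilon>0$. \qed
\end{proof}

\section{General setting}
We now allow an arbitrary metric space $M$ and an arbitrary compact set $A$.

\subsection{Deterministic Mechanisms}
\begin{theorem}\label{thm:det}
Let $M=[0,1]$, $k=3$, $0<d\le\frac12$ and $A=\{0,d,1\}$. Every deterministic strategyproof mechanism has approximation ratio at least $1/d$.
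\end{theorem}
\begin{proof}
Suppose not, and take $n\ge1+1/d$. By Lemma~\ref{lem:two}, each facility uses at most two sites. If all three used site $1$, two of them would be confined to the same pair, $\{0,1\}$ or $\{d,1\}$. These two would always fill that pair, so the third could not use site $1$. Hence some $F_j$ is never at $1$. When all agents have type $(0,\{j\})$, we get $SU\le nd$ and $OPT=n$, a contradiction. \qed
\end{proof}

\subsection{Randomized Mechanisms}
We assume $d>0$, leaving the easy case $d=0$ to Remark~\ref{rem:const}. We first choose $k$ sites, independently of the reports, that are good for every instance.

Call a set \emph{separated} if its points are pairwise at least $d$ apart. Let $Z\subseteq A$ be a separated set of maximum cardinality. It exists by compactness, and $|Z|\ge k$. Let $Y\subseteq Z$ be a $k$-subset with the largest sum of pairwise distances.

For a distribution $P$ on $Y$, write $\rho(x,P)=\mathbb E_{s\sim P}\,\rho(x,s)$. Let $U$ be uniform on $Y$ and put $r(x)=\rho(x,U)$. Averaging the triangle inequality gives, for all $x,x'\in M$,
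\begin{equation}\label{eq:r}
|r(x)-r(x')|\le\rho(x,x')\le r(x)+r(x'),\qquad r(x)\ge d/2.
\end{equation}
Write $Y=\{s_1,\dots,s_k\}$ with $r(s_1)\ge\dots\ge r(s_k)$. Given an instance, let $n_j$ be the number of agents affected by $F_j$, and let $n_{(1)}\ge\dots\ge n_{(k)}$ be these numbers in sorted order. Define
\[W=\sum_{i\in N}|S_i|\,r(x_i),\qquad R=\sum_{\ell=1}^k n_{(\ell)}\,r(s_\ell).\]

\begin{lemma}\label{lem:opt}
For every instance, $OPT(\mathbf c)\le3(W+R)$.
\end{lemma}
\begin{proof}
Let $\mathbf y$ be optimal. For $J\subseteq[k]$, let $\Gamma(J)$ be the set of points of $Z$ at distance less than $d$ from some $y_j$ with $j\in J$. The set $(Z\setminus\Gamma(J))\cup\{y_j:j\in J\}$ is separated and has $|Z|-|\Gamma(J)|+|J|$ points. Hence $|\Gamma(J)|\ge|J|$. By Hall's theorem, there are distinct $z_1,\dots,z_k\in Z$ with $\rho(y_j,z_j)<d$. By~\eqref{eq:r}, $\rho(x_i,y_j)\le\rho(x_i,z_j)+d\le3r(x_i)+r(z_j)$, so
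\[OPT(\mathbf c)\le3W+\sum_jn_j\,r(z_j).\]

For $z\in Z\setminus Y$, replacing $s_k$ by $z$ does not increase the sum of pairwise distances in $Y$. That is, $k\,r(z)-\rho(z,s_k)\le k\,r(s_k)$. With~\eqref{eq:r}, this gives $r(z)\le\frac{k+1}{k-1}r(s_k)\le3r(s_k)$. So the $\ell$-th largest of the values $r(z_j)$ is at most $3r(s_\ell)$, and the rearrangement inequality gives $\sum_jn_jr(z_j)\le3R$. \qed
\end{proof}

Let $b\ge2$ be the least integer with $b^b\ge k$, so that $b=\Theta(\log k/\log\log k)$. Let $T=\{t\in\mathbb Z_{\ge0}:b^t<k\}$, and note that $|T|\le b$. For $t\in T$, put
\[Y_t=\{s_\ell:b^{t-1}<\ell\le b^t\},\qquad h_t=\min\{k,b^{t+1}\},\]
and let $U_t$ be uniform on $Y_t$. The sets $Y_t$ are disjoint, and $h_t\le2b|Y_t|$.

The mechanism holds one election for each tier $Y_t$. Winning moves only $O(1/b)$ of a facility's probability to that tier. This keeps the elections from interfering with one another, and it also leaves room for about $b$ times as many winners as the tier has sites.

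\medskip\noindent\textbf{Mechanism 2.}
\begin{itemize}
\item For each $t\in T$, let $\sigma_{it}=1$ if $\rho(x_i,U_t)\ge r(x_i)$, and $\sigma_{it}=-1$ otherwise. Give $F_j$ the score $\sum_{i:j\in S_i}\sigma_{it}$. Let $H_t$ be the set of the $h_t$ facilities with the highest scores, breaking ties by index.
\item Output a random bijection from the facilities to $Y$ in which the site of $F_j$ has distribution
\[P_j=U+\frac1{6b}\sum_{t\in T}\Big(\mathbf 1[j\in H_t]-\frac{h_t}k\Big)(U_t-U).\]
\end{itemize}

We check that such a random bijection exists. The total coefficient of $U$ in $P_j$ is at least $\frac56$, and $\sum_t\frac{h_t}kU_t\le2bU$ at every site. Therefore, at every site,
\begin{equation}\label{eq:P}
P_j\ge\frac12U+\frac1{6b}\sum_{t\in T}\mathbf 1[j\in H_t]\,U_t\ge0.
\end{equation}
Each $P_j$ has total mass $1$, and $\sum_jP_j=kU$. So the matrix $(P_j(s))$ is doubly stochastic, and by the Birkhoff--von Neumann theorem it is a mixture of permutation matrices.

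\begin{theorem}\label{thm:SP}
Mechanism 2 is strategyproof.
\end{theorem}
\begin{proof}
Up to a term independent of the reports, the expected utility of an agent with true type $(x,S)$ is
\[\frac1{6b}\sum_{t\in T}|S\cap H_t|\,\big(\rho(x,U_t)-r(x)\big).\]
We show that truthful reporting maximizes each summand. Fix $t$. Let $S^*=S$ if $\rho(x,U_t)\ge r(x)$, and $S^*=[k]\setminus S$ otherwise. Since $|H_t|$ is fixed, it suffices to maximize $|S^*\cap H_t|$.

Adding a constant to all scores does not change $H_t$. Hence every report acts as the addition of the indicator vector of some set, and the truthful report adds that of $S^*$. We can pass from any indicator vector to that of $S^*$ by raising scores in $S^*$ and lowering scores outside $S^*$, one at a time. Each step leaves $H_t$ unchanged, swaps in a member of $S^*$, or swaps out a nonmember. None of these lowers $|S^*\cap H_t|$. \qed
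\end{proof}

\begin{theorem}\label{thm:UB}
The approximation ratio of Mechanism 2 is at most $36b=O(\log k/\log\log k)$.
\end{theorem}
\begin{proof}
Let $\bar r_t$ be the average of $r$ over $Y_t$. By~\eqref{eq:r}, $\bar r_t\le\rho(x_i,U_t)+r(x_i)$. Thus $\rho(x_i,U_t)\ge\bar r_t/2$ if $\sigma_{it}=1$, and $r(x_i)\ge\bar r_t/2$ if $\sigma_{it}=-1$.

Put $E_t=\sum_{j\in H_t}\sum_{i:j\in S_i}\rho(x_i,U_t)$. This is at least $\bar r_t/2$ times the total score of $H_t$. That total is at least the total score of the $h_t$ facilities with the largest $n_j$. Hence
\[E_t\ge\frac{\bar r_t}2\Big(\sum_{\ell\le h_t}n_{(\ell)}-2\sum_{i:\sigma_{it}=-1}|S_i|\Big)\ge\frac{\bar r_t}2\sum_{\ell\le h_t}n_{(\ell)}-2W.\]
Every $\ell\in[k]$ satisfies $b^t\le\ell\le h_t$ for some $t\in T$, and then $\bar r_t\ge r(s_\ell)$. So $\sum_tE_t\ge R/2-2bW$. By~\eqref{eq:P} and Lemma~\ref{lem:opt},
\[SU\ge\frac W2+\frac1{6b}\sum_tE_t\ge\frac W6+\frac R{12b}\ge\frac{OPT}{36b}.\]
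\qed
\end{proof}

\begin{remark}\label{rem:const}
If $d=0$, put all facilities at a uniformly random end of a diametral pair of $A$. Each agent's expected distance to a facility is at least half the diameter of $A$, and moving the facility adds at most the diameter. So the ratio is at most $3$.

If $d>0$ and preferences are public, use a uniformly random bijection to $Y$ with probability $\frac23$. With the remaining probability, assign the facilities to $s_1,\dots,s_k$ in decreasing order of $n_j$. The first choice has social utility $W$, and the second has at least $R-W$ by~\eqref{eq:r}. So the ratio is at most $9$. Neither mechanism uses any private information.
\end{remark}

\subsection{Lower Bound for Randomized Mechanisms}
\begin{theorem}\label{thm:LB}
For every sufficiently large $k$ there is a finite subset $M$ of a Euclidean space such that, with $A=M$ and $d=1$, every randomized strategyproof mechanism has approximation ratio $\Omega(\log k/\log\log k)$.
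\end{theorem}

The space will have $L$ tiers of remote sites. In a good mechanism, a small coalition must be able to steer a given set of facilities to many different tiers with substantial probability. On the other hand, remote sites are so scarce that no single member can achieve anything against the rest of the coalition. We show that this forces the coalition's set of attainable lotteries to behave like a centrally symmetric set. In a centrally symmetric set of probability vectors, the maxima of the coordinates sum to at most $2$.

\subsubsection{A measure of asymmetry.}
Let $e(\alpha)=(\cos\alpha,\sin\alpha)$. For a map $g$ from angles to $\mathbb R^2$, define
\[\omega_a(g)=\ip{e(a)}{g(a)+g(a+\pi)},\qquad \sk(g)=\omega_0(g)+\omega_{\pi/2}(g)-\sqrt2\,\omega_{\pi/4}(g).\]
If $g(\alpha)$ always maximizes $\ip{e(\alpha)}{\cdot}$ over a fixed set, then $\omega_a(g)$ is the maximum plus the minimum of $\ip{e(a)}{\cdot}$ on that set. In that case the \emph{skew} $\sk(g)$ vanishes whenever the set is centrally symmetric.

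Let $G:(\mathbb R/2\pi\mathbb Z)^w\to\mathbb R^2$ be a Borel map with $|G|\le1$. Call $G$ \emph{$\epsilon$-truthful} if, whenever some set of its arguments all equal $\alpha$, changing these arguments arbitrarily raises $\ip{e(\alpha)}G$ by at most $\epsilon$. From now on, all constants hidden in $O(\cdot)$ are absolute.

\begin{lemma}\label{lem:skew}
Let $G$ be $\epsilon$-truthful, with $0<\epsilon\le1$, and let $\beta_0=9\pi/8$. Put $\bar G(\alpha)=G(\alpha,\dots,\alpha)$. Let $g_i(\alpha)$ be the value of $G$ when argument $i$ is $\alpha$ and all others are $\beta_0$. Then
\[\sk(\bar G)=\sum_{i=1}^w\sk(g_i)+O(w\epsilon^{1/8}).\]
\end{lemma}
The proof is in the appendix.

\subsubsection{The metric space.}
Let $L$ be the largest integer with $L^{38L}\le k$. Then $L=\Omega(\log k/\log\log k)$, and we may assume that $L$ is large. Put $K=L^L$ and $B=K^{34}$. For $t\in[L]$, put
\[r_t=K^9L^{-t},\qquad m_t=L^{2t},\qquad w_t=KL^{1-t}.\]
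The product $m_tw_tr_t=K^{10}L=:V$ does not depend on $t$.

Take disjoint index sets $Z_0,\dots,Z_L$ with $|Z_0|=k$ and $|Z_t|=m_tB$ for $t\ge1$. Take an orthonormal family consisting of vectors $\mathbf e_t$ for $t\in[L]$ and $\mathbf e_z$ for $z\in\bigcup_tZ_t$. The space $M$ consists of the following points:
\begin{itemize}
\item the origin $o$;
\item \emph{tier $0$}, formed by the points $\mathbf e_z$ with $z\in Z_0$;
\item for each $t\in[L]$, \emph{tier $t$}, formed by the points $r_t\mathbf e_t+\mathbf e_z$ with $z\in Z_t$;
\item the points $x_v=\sum_{t=1}^L(r_t/2-v_t/r_t)\,\mathbf e_t$, for all $v\in[-1,1]^L$ whose coordinates are integer multiples of $K^{-16}$.
\end{itemize}
The union of the tiers is separated. The points $x_v$ are within $2\sqrt L/K^8<1$ of one another. Hence a feasible profile has at most two facilities outside the tiers.

Fix $K^4$ disjoint sets of $B$ facilities each, called \emph{bundles}. For a lottery and a bundle $J$, let $q_t(J)$ be the expected fraction of $J$ placed in tier $t$, and let $q(J)=(q_1(J),\dots,q_L(J))$. Then
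\begin{equation}\label{eq:cap}
\sum_{t=1}^Lq_t(J)\le1,\qquad\sum_Jq_t(J)\le m_t\quad(t\in[L]).
\end{equation}

We need the utilities of two kinds of types. Put $D_v=(|x_v|^2+1)^{1/2}$, so that $K^8\le D_v\le K^9$. The distance from $o$ to tier $t$ lies in $[r_t,r_t+1]$, where $r_0=0$. So the utility $u$ of type $(o,J)$ satisfies
\begin{equation}\label{eq:base}
\sum_tr_tq_t(J)\le u/B\le\sum_tr_tq_t(J)+2.
\end{equation}
The distance from $x_v$ to each point of tier $t$ is $(D_v^2+2v_t)^{1/2}=D_v+v_t/D_v+O(D_v^{-3})$, where $v_0=0$. Its distance to any point outside the tiers is at most $D_v$. So the utility $u$ of type $(x_v,J)$ satisfies
\begin{equation}\label{eq:lin}
D_v\,(u/B-D_v)=\ip v{q(J)}+O(D_v^{-2}+D_v^2/B)=\ip v{q(J)}+O(K^{-16}).
\end{equation}

\subsubsection{The instance.}
Let $f$ be strategyproof. We may assume that $f$ treats agents symmetrically and facilities symmetrically. Indeed, relabeling both uniformly at random before running $f$, and then undoing the relabeling, preserves strategyproofness and does not increase the ratio (cf.~\cite{FM}).

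In the instance $\mathbf c^*$, every agent is at $o$ and is affected by exactly one bundle. For each $t\in[L]$ there are $m_t$ bundles of \emph{class $t$}, each affecting $w_t$ agents. The remaining bundles are \emph{light}, and each affects one agent. There are at least $K^4/2$ light bundles, and $n\le2K^4$. By symmetry, all bundles $J$ of class $t$ have the same value of $q_t(J)$ under $f(\mathbf c^*)$. Call it $p_t$.

\begin{proposition}\label{prop:welfare}
$OPT(\mathbf c^*)\ge LBV$ and $SU(f|\mathbf c^*)\le BV\,(4+\sum_tp_t)$.
\end{proposition}
\begin{proof}
For the first bound, place the bundles of class $t$ in tier $t$ and all other facilities in tier $0$.

Let $w(J)$ be the number of agents affected by $J$. By~\eqref{eq:base},
\[SU(f|\mathbf c^*)/B\le2n+\sum_{t=1}^L\sum_Jr_t\,w(J)\,q_t(J).\]
Fix $t$. Class $t$ contributes $Vp_t$ to the inner sum. Light bundles and bundles of classes $s>t$ have $w(J)\le w_t/L$, so by~\eqref{eq:cap} they contribute at most $V/L$. The classes $s<t$ contribute at most $\sum_{s<t}m_sw_sr_t=V\sum_{s<t}L^{s-t}\le2V/L$. Summing over $t$ and using $2n\le V$ gives the second bound. \qed
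\end{proof}

\begin{proposition}\label{prop:sum}
If $L$ is sufficiently large, then $\sum_{t=1}^Lp_t\le3$.
\end{proposition}
\begin{proof}
Choose one bundle $J_t$ from each class $t$. Let $C$ be the set of agents affected by these bundles, so that $|C|=\sum_tw_t\le2K$. Keep all reports outside $C$ as in $\mathbf c^*$, and regard $q=q(J_1)$ as a function of the joint report of $C$. For a linear function $\phi$ of $q$, let $\mu(\phi)$ be its maximum plus its minimum over all joint reports of $C$.

\emph{Step 1: what $C$ can obtain.} If $C$ interchanges $J_1$ and $J_t$ in its reports, then $q_t=p_t$ by symmetry. Since $q_t$ is never negative,
\begin{equation}\label{eq:pt}
p_t\le\mu(q_t).
\end{equation}

\emph{Step 2: what one member can obtain.} Let $i\in C$, and let all other members of $C$ report $(o,J_2)$. If $i$ reports $(o,J_1)$, then $J_1$ is interchangeable with every light bundle. By~\eqref{eq:cap}, $q_t\le2m_t/K^4$ for all $t$, and hence $\sum_tr_tq_t\le4K^6$.

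By strategyproofness for type $(o,J_1)$ and~\eqref{eq:base}, \emph{every} report of $i$ then gives $\sum_tr_tq_t\le4K^6+2$. Since $r_t\ge K^8$, every report of $i$ gives
\begin{equation}\label{eq:small}
\sum_{t=1}^Lq_t\le5K^{-2}.
\end{equation}

\emph{Step 3: applying Lemma~\ref{lem:skew}.} Fix $t\in[L-1]$. Write $q_{>t}=\sum_{s>t}q_s$ and $q_{\ge t}=q_t+q_{>t}$. To an angle $\alpha$ associate the vector with coordinates $0$ before position $t$, $\cos\alpha$ at position $t$, and $\sin\alpha$ after it. Round its coordinates down to multiples of $K^{-16}$ to obtain $v(\alpha)$. Define
\[G\big((\alpha_i)_{i\in C}\big)=(q_t,q_{>t})\quad\text{when each $i\in C$ reports }(x_{v(\alpha_i)},J_1).\]
This is a Borel map with $|G|\le1$. By~\eqref{eq:lin}, an increasing affine function of the utility of type $(x_{v(\alpha)},J_1)$ equals $q_t\cos\alpha+q_{>t}\sin\alpha+O(K^{-16})$ on all lotteries. Lemma~\ref{lem:same} therefore gives, for some $\epsilon=O(K^{-16})$:
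\begin{quote}
$(\ast)$ Members of $C$ who all report $(x_{v(\alpha)},J_1)$ cannot raise $q_t\cos\alpha+q_{>t}\sin\alpha$ by more than $\epsilon$ through any joint change of their reported types.
\end{quote}
In particular, $G$ is $\epsilon$-truthful.

Consider $g_i(\alpha)$. The agents of $C\setminus\{i\}$ all have angle $\beta_0$, and they could enforce~\eqref{eq:small} by reporting $(o,J_2)$. By $(\ast)$,
\[\ip{e(\beta_0)}{g_i(\alpha)}\ge-5K^{-2}-\epsilon.\]
Both coordinates of $e(\beta_0)$ are below $-\frac13$, and both coordinates of $g_i(\alpha)$ are nonnegative. So $|g_i(\alpha)|=O(K^{-2})$ for all $\alpha$, and $\sk(g_i)=O(K^{-2})$. As $|C|\le2K$ and $\epsilon^{1/8}=O(K^{-2})$, Lemma~\ref{lem:skew} yields $\sk(\bar G)=O(1/K)$.

Now apply $(\ast)$ to all of $C$. It shows that $\ip{e(\alpha)}{\bar G(\alpha)}$ is within $\epsilon$ of the maximum of $q_t\cos\alpha+q_{>t}\sin\alpha$ over all joint reports. Hence $\omega_0(\bar G)$, $\omega_{\pi/2}(\bar G)$ and $\sqrt2\,\omega_{\pi/4}(\bar G)$ are within $O(\epsilon)$ of $\mu(q_t)$, $\mu(q_{>t})$ and $\mu(q_{\ge t})$, respectively. Therefore
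\[\mu(q_t)+\mu(q_{>t})-\mu(q_{\ge t})=O(1/K).\]

\emph{Step 4: summation.} These identities telescope over $t=1,\dots,L-1$. Using~\eqref{eq:pt} and~\eqref{eq:cap},
\[\sum_{t=1}^Lp_t\le\sum_{t=1}^L\mu(q_t)=\mu(q_{\ge1})+O(L/K)\le2+O(L/K)\le3.\]
\qed
\end{proof}

By Propositions~\ref{prop:welfare} and~\ref{prop:sum}, the ratio of $f$ is at least $L/7$. This proves Theorem~\ref{thm:LB}.

\section{Conclusions and Future Work}
When locations and optional preferences are both private, the optimal worst-case randomized ratio for $k$ separated obnoxious facilities in metric spaces is $\Theta(\log k/\log\log k)$. On an unrestricted interval, the best deterministic guarantee valid for all $k$ and $d$ is exactly $7$.

Several questions remain. The space in Theorem~\ref{thm:LB} has dimension growing with $k$, and we do not know whether a constant randomized ratio is possible for arbitrary site sets in fixed dimension. The proof also uses misreports of both kinds, so with public locations and private preferences the optimal ratio may be smaller. Mechanism 2 is strategyproof in expectation, and it would be interesting to find the best ratio of a distribution over deterministic strategyproof mechanisms. Finally, we have not addressed the complexity of computing the sets $Z$ and $Y$, which depend only on public data.

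\appendix
\section{Appendix}
\noindent\textbf{Proof of Lemma~\ref{lem:skew}.}
\begin{proof}
Put $\kappa=\epsilon^{1/8}$. We may assume $\kappa<\pi/16$, since otherwise the claim follows from $|G|\le1$.

\medskip\emph{Step 1: one argument.} Let $g$ be an $\epsilon$-truthful map of one angle. Put
\[\varphi(\alpha)=\ip{e(\alpha)}{g(\alpha)},\qquad h(\alpha)=\sup_{\alpha'}\ip{e(\alpha)}{g(\alpha')}.\]
Then $h$ is $1$-Lipschitz and $0\le h-\varphi\le\epsilon$. It follows that
\begin{equation}\label{eq:cont}
|\ip{e(\alpha)}{g(\alpha')-g(\alpha)}|\le2|\alpha-\alpha'|+\epsilon.
\end{equation}
Let $\tau=\sqrt\epsilon$. Taylor's formula gives
\[h(\alpha\pm\tau)\ge\ip{e(\alpha\pm\tau)}{g(\alpha)}\ge h(\alpha)\pm\tau\ip{e'(\alpha)}{g(\alpha)}-2\tau^2,\]
and so
\[\frac{h(\alpha)-h(\alpha-\tau)}\tau-2\tau\le\ip{e'(\alpha)}{g(\alpha)}\le\frac{h(\alpha+\tau)-h(\alpha)}\tau+2\tau.\]
Integrating, and using that $h$ is Lipschitz, we obtain
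\[\varphi(\alpha)=\varphi(\alpha_1)+\int_{\alpha_1}^\alpha\ip{e'}g+O(\sqrt\epsilon)\]
uniformly on any interval $[\alpha_1,\alpha_2]$ of length at most $\pi$. Thus $\varphi$ is within $O(\sqrt\epsilon)$ of an absolutely continuous function with derivative $\ip{e'}g$. For any smooth scalar function $\lambda$, the product rule then gives
\begin{equation}\label{eq:parts}
\Big[\ip{\lambda e}g\Big]_{\alpha_1}^{\alpha_2}=\int_{\alpha_1}^{\alpha_2}\ip{(\lambda e)'}g+O\big(\sqrt\epsilon\,(\|\lambda\|_\infty+\|\lambda'\|_\infty)\big).
\end{equation}

\medskip\emph{Step 2: two arguments, away from parallel directions.} Let $G(\alpha,\beta)$ be $\epsilon$-truthful. For a rectangle $Q=[\alpha_1,\alpha_2]\times[\beta_1,\beta_2]$, write
\[\Delta_QG=G(\alpha_2,\beta_2)-G(\alpha_1,\beta_2)-G(\alpha_2,\beta_1)+G(\alpha_1,\beta_1).\]
This quantity is additive under subdivision of $Q$ into rectangles. We claim that if $|\sin(\beta-\alpha)|\ge\sin\kappa$ throughout $Q$, then
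\begin{equation}\label{eq:rect}
|\Delta_QG|=O(\sqrt\epsilon\,\kappa^{-3})=O(\kappa).
\end{equation}
The sides of such a rectangle are shorter than $\pi$. Fix a unit vector $c$. On $Q$, write $c=\Phi+\Psi$ with $\Phi=\lambda_1(\alpha,\beta)\,e(\alpha)$ and $\Psi=\lambda_2(\alpha,\beta)\,e(\beta)$. By Cramer's rule, $\lambda_1$, $\lambda_2$ and their partial derivatives of order at most two are $O(\kappa^{-3})$.

Apply~\eqref{eq:parts} in the variable $\alpha$, at $\beta=\beta_1$ and at $\beta=\beta_2$. This gives
\[\Delta_Q\ip\Phi G=\int_{\alpha_1}^{\alpha_2}\Big[\ip{\partial_\alpha\Phi}G\Big]_{\beta=\beta_1}^{\beta=\beta_2}\,d\alpha+O(\sqrt\epsilon\,\kappa^{-3}).\]
Since $c$ is constant, $\partial_\alpha\Phi=-(\partial_\alpha\lambda_2)\,e(\beta)$ is a multiple of $e(\beta)$. We can therefore apply~\eqref{eq:parts} again, now in the variable $\beta$:
\[\Delta_Q\ip\Phi G=\iint_Q\ip{\partial_\alpha\partial_\beta\Phi}G+O(\sqrt\epsilon\,\kappa^{-3}).\]
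Exchanging the roles of the variables gives the same formula for $\Psi$. The two integrals cancel, because $\Phi+\Psi$ is constant. Hence $\ip c{\Delta_QG}=O(\sqrt\epsilon\,\kappa^{-3})$ for every unit vector $c$, which is~\eqref{eq:rect}.

\medskip\emph{Step 3: the case $w=2$.} We show that there is a vector $c_0$ such that
\begin{equation}\label{eq:omega}
\omega_a(\bar G)-\omega_a(g_1)-\omega_a(g_2)=\ip{e(a)}{c_0}+O(\kappa)
\end{equation}
for all $a$ at distance at least $\pi/8$ from $\beta_0+\pi\mathbb Z$. The angles $0$, $\pi/4$ and $\pi/2$ qualify, and $e(0)+e(\pi/2)-\sqrt2\,e(\pi/4)=0$. So~\eqref{eq:omega} implies the lemma for $w=2$.

To prove~\eqref{eq:omega}, shift all angles by $-\beta_0$ and rotate the values of $G$ accordingly, so that $\beta_0$ becomes $0$. Both main terms change sign when $a$ is replaced by $\bar a=a+\pi$. Hence we may take $a\in[\pi/8,7\pi/8]$. Consider the following four rectangles:
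\[\begin{array}{l|c|c}
\text{rectangle}&\ \text{moving corner}\ &\ \text{fixed corner}\\\hline
Q_1=[0,a]\times[a,\pi]&(a,a)&(0,\pi)\\
Q_2=[\pi,\bar a]\times[\bar a,2\pi]\ &(\bar a,\bar a)&(\pi,2\pi)\\
Q_3=[a,\pi]\times[\pi,\bar a]&(a,\bar a)&(\pi,\pi)\\
Q_4=[0,a]\times[\bar a,2\pi]&(a,\bar a)&(0,2\pi)
\end{array}\]
All their sides have length at least $\pi/8$. In each, $\sin(\beta-\alpha)$ vanishes only at the two listed corners, which are opposite.

Let $Q$ be one of these rectangles. Let $Q^\circ\subseteq Q$ be the square of side $\pi/16$ at its fixed corner; this square does not depend on $a$. The side of $Q$ through the moving corner on which $\alpha$ is constant has $\alpha\in\{a,\bar a\}$. Move this side inward by $\kappa$. By~\eqref{eq:cont} and $e(\bar a)=-e(a)$, this changes $\ip{e(a)}{\Delta_QG}$ by $O(\kappa)$. The smaller rectangle splits into $Q^\circ$ and two rectangles on which $|\sin(\beta-\alpha)|\ge\sin\kappa$. By~\eqref{eq:rect},
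\begin{equation}\label{eq:corner}
\ip{e(a)}{\Delta_QG}=\ip{e(a)}{\Delta_{Q^\circ}G}+O(\kappa).
\end{equation}
Expanding the definitions and using periodicity,
\begin{align*}
&\Delta_{Q_3}G-\Delta_{Q_1}G-\Delta_{Q_2}G-\Delta_{Q_4}G\\
&\qquad=G(a,a)+G(\bar a,\bar a)-G(a,0)-G(\bar a,0)-G(0,a)-G(0,\bar a)\\
&\qquad\quad+\big[G(0,0)+G(0,\pi)+G(\pi,0)-G(\pi,\pi)\big].
\end{align*}
The bracket does not depend on $a$. Taking the inner product with $e(a)$ and applying~\eqref{eq:corner} to each rectangle proves~\eqref{eq:omega}.

\medskip\emph{Step 4: general $w$.} Let $\bar G_i(\alpha)$ be the value of $G$ when its first $i$ arguments equal $\alpha$ and the rest equal $\beta_0$. Then $\bar G_1=g_1$ and $\bar G_w=\bar G$. For $i\ge2$, the map
\[(\alpha,\beta)\mapsto G(\underbrace{\alpha,\dots,\alpha}_{i-1},\beta,\beta_0,\dots,\beta_0)\]
is $\epsilon$-truthful. By Step 3, $\sk(\bar G_i)=\sk(\bar G_{i-1})+\sk(g_i)+O(\kappa)$. Summing over $i$ completes the proof. \qed
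\end{proof}

\end{document}
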